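# The solution sets of systems of equalities and inequalities with nonsingular regularized Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets can be solution sets of a square system with $m$ inequalities when $f'(x)+\mu I$ is invertible for all $x$ and all $\mu>0$, and the maps $f+\mu I$ are coercive, locally uniformly in $\mu\ge0$. Up to homeomorphism, they are exactly the finite-dimensional metric spaces that admit a cell-like map onto the orthant $\mathbb R^m_-$. In particular, every cell-like compact set in $\mathbb R^n$ is the solution set of such a system of smooth equations after $2n$ variables are added. For two equations in two unknowns, we prove under the invertibility assumption alone that the nonempty compact solution sets are exactly the close-to-convex continua.

*MSC:* 65H10, 90C33, 54C56, 30C45

*Keywords:* System of equalities and inequalities; Tikhonov regularization; Solution set; Cell-like map; Close-to-convex set

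## 1. Introduction

Smoothing-type algorithms replace a problem by a family of regularized equations and apply Newton steps to them. Zhang and Huang [1], extending [2], gave such an algorithm for the system

$$
f_{\mathcal I}(x)\le0,\qquad f_{\mathcal E}(x)=0, \tag{1.1}
$$

where $f:\mathbb R^N\to\mathbb R^N$ is continuously differentiable, $\mathcal I=\{1,\dots,m\}$ and $\mathcal E=\{m+1,\dots,N\}$. Their Newton equations are solvable because $f'(x)+\mu I$ is assumed invertible for all $x$ and all $\mu>0$. They also add variables to a system to bring it into the form (1.1). The invertibility assumption is much weaker than monotonicity, and their test problems have solution sets as far from convex as an annulus. This suggests a question: *which sets can be solution sets of (1.1) under this assumption, with or without additional variables?*

Necessary conditions are known in related settings. Bounded solution sets are connected for $P_0$ complementarity problems [3] and for weakly univalent equations [4]. Theorems of Browder–Gupta type [5,6] show that suitable limits of homeomorphisms have fibres of trivial shape.

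Converse results are known for other classes of maps. Cellular sets are global attractors of flows [7] and, in high dimensions, of gradient systems [8], but these constructions do not control the spectrum of the Jacobian. Recently, the minimizer sets of smooth Polyak–Łojasiewicz functions on Euclidean spaces were identified with the contractible manifolds [9,10]. To our knowledge, no characterization has been given for (1.1).

In this paper, we give two. Call $f$ *admissible* if it satisfies the invertibility assumption and a coercivity assumption (Assumptions 2.1 and 2.2).

- A metric space is homeomorphic to the solution set of an admissible system with $m$ inequalities if and only if it is finite-dimensional and admits a cell-like map onto $\mathbb R^m_-$ (Corollary 4.1). For $m=0$, every cell-like set $K\subset\mathbb R^n$ is realized without deformation, as $K\times\{0\}\subset\mathbb R^{3n}$.
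- For $N=2$ and $m=0$, a nonempty compact set is a solution set under the invertibility assumption if and only if it is close-to-convex (Theorem 5.1). Thus the additional variables cannot in general be omitted.

In both cases the realizing map is $C^\infty$, and every eigenvalue of its Jacobian is zero or has positive real part. Our coercivity assumption is weaker than that of [1]. The change is necessary, because no function satisfies both assumptions of [1] (Proposition 2.1).

Section 2 gives the assumptions and the necessary condition. Section 3 develops a way to build admissible maps, and Section 4 uses it to prove sufficiency. The planar case is treated in Section 5. Sections 6 and 7 contain examples and final remarks.

We use the following notation. Smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B$ is the closed unit ball. The orthant $\mathbb R^m_-$ is a point if $m=0$. For a real matrix $B$, not necessarily symmetric, $B\succ0$ means $\xi^TB\xi>0$ for all real $\xi\ne0$.

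A nonempty compact set in a Euclidean space is *cell-like* if it can be contracted to a point within each of its neighborhoods. This property does not depend on the embedding [11]. A *cell-like map* is a continuous proper surjection with cell-like fibres.

## 2. The assumptions and a necessary condition

**Assumption 2.1.** The matrix $f'(x)+\mu I$ is invertible for all $x\in\mathbb R^N$ and $\mu>0$.

**Assumption 2.2.** If $\|x^k\|\to\infty$ and $\{\mu_k\}\subset[0,\infty)$ is bounded, then $\|f(x^k)+\mu_kx^k\|\to\infty$.

Assumption 2.1 is Assumption 3.1 of [1]. For $m=0$, Assumption 2.2 says exactly that the merit function $\mu^2+\|f(x)+\mu x\|^2$ of [1] has bounded level sets in $\{\mu\ge0\}$.

If $f$ is admissible and $\mu>0$, then $f+\mu I$ is a proper local diffeomorphism. By Hadamard's theorem, it is a diffeomorphism of $\mathbb R^N$.

Assumption 4.1 of [1] requires that, for all sequences as in Assumption 2.2, some index $i$ satisfies

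$$
\limsup_{k}\,\big(f_i(x^k)+\mu_kx_i^k\big)=+\infty
\quad\text{or}\quad
\limsup_k\,\mu_k\big(f_i(x^k)+\mu_kx_i^k\big)=-\infty. \tag{2.1}
$$

**Proposition 2.1.** *Condition (2.1) implies Assumption 2.2. No continuously differentiable function satisfies both (2.1) and Assumption 2.1.*

**Proof.** If $f(x^k)+\mu_kx^k$ is bounded along a subsequence, then (2.1) fails for that subsequence. This proves the first claim.

A function satisfying both conditions is therefore admissible. Put $\mu_k=1/k$ and solve $f(x^k)+\mu_kx^k=-k(1,\dots,1)^T$. Then $\|x^k\|\to\infty$, while the two expressions in (2.1) equal $-k$ and $-1$. This is a contradiction. □

The next lemma and theorem follow the pattern of [4,5].

**Lemma 2.1.** *Suppose that $f$ is continuous, $f+\mu I$ is injective for every $\mu>0$, and $K=f^{-1}(0)$ is nonempty and compact. Let $O$ be a bounded open neighborhood of $K$. There is $\varepsilon>0$ such that, for all small $\mu>0$, the map $f+\mu I$ sends a subset of $O$ homeomorphically onto $\varepsilon\mathbb B$ and sends $K$ into the interior of $\varepsilon\mathbb B$. In particular, $K$ is cell-like.*

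**Proof.** Choose $\varepsilon$ with $\|f\|\ge2\varepsilon$ on $\partial O$, and let $G=f+\mu I$. For small $\mu$ we have $\|G\|>\varepsilon$ on $\partial O$ and $\|G\|<\varepsilon$ on $K$. By invariance of domain, $G(O)$ is open. It meets $\varepsilon\mathbb B$, and its boundary lies in $G(\partial O)$, which misses $\varepsilon\mathbb B$. Hence $G(O)\supset\varepsilon\mathbb B$. So $K$ lies in the topological ball $G^{-1}(\varepsilon\mathbb B)\subset O$. □

**Theorem 2.1.** *Suppose that $f$ is admissible, and let $S$ be the solution set of (1.1). Then $f_{\mathcal I}:S\to\mathbb R^m_-$ is a cell-like map.*

**Proof.** Assumption 2.2 with $\mu_k=0$ shows that $f$ is proper, and hence so is $f_{\mathcal I}|_S$. The fibre over $s\in\mathbb R^m_-$ is the zero set of the admissible map $f-(s,0)$. The solutions of $f(x)+\mu x=(s,0)$ remain bounded as $\mu\downarrow0$, so this zero set is nonempty. Lemma 2.1 shows that it is cell-like. □

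## 3. A gluing procedure

In this section, we turn a shrinking family of sublevel sets into one admissible map. We often use the fact that a locally bounded function of the parameters has a smooth majorant. The first lemma is a standard flattening device; compare [8].

**Lemma 3.1.** *Let $Z$ be a closed subset of a Euclidean space. Suppose that a map $G$ and a real function $r$ are smooth off $Z$, and that $r\to+\infty$ on approach to any point of $Z$. There is a smooth, positive, nonincreasing function $\chi$ such that $\chi(r)G$, extended by zero, is smooth and has zero derivative on $Z$.*

**Proof.** Let $\lambda$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Each map $\lambda(r-j)G$, extended by zero, is smooth and vanishes near $Z$. Choose $c_j\in(0,2^{-j})$ so that the derivatives of $c_j\lambda(r-j)G$ of order at most $j$ are bounded by $2^{-j}$ on $j\mathbb B$. Put $\chi(t)=\sum_{j\ge1}c_j\lambda(t-j)$. □

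Call a smooth map $P:\mathbb R^{3n}\to\mathbb R^{3n}$ *triangular* if, in some linear coordinates $(\xi_1,\xi_2,\xi_3)$ and up to the order of its three blocks, it has the form

$$
\big(c_1\xi_1,\ \ c_2\xi_2+h_2(\xi_1),\ \ c_3\xi_3+h_3(\xi_1,\xi_2)\big),\qquad c_1,c_2,c_3>0.
$$

**Lemma 3.2.** *If $P$ is triangular and $C$ is compact, there is a matrix $A$ such that $P'(z)A\succ0$ for all $z\in C$.*

**Proof.** Write $P'=\Pi YB$. Here $\Pi$ permutes the blocks, $B$ is the coordinate change, and $Y(z)$ is block lower triangular with diagonal blocks $c_iI$. Let $D=\operatorname{diag}(I,tI,t^2I)$. As $t\to\infty$, the matrix $D^{-1}YD$ tends to its block diagonal part, uniformly on $C$. Hence $YD^2=D(D^{-1}YD)D\succ0$ for large $t$. Take $A=B^{-1}D^2\Pi^T$. □

**Theorem 3.1.** *Suppose that $P:\mathbb R^m\times\mathbb R\times\mathbb R^{3n}\to\mathbb R^{3n}$, written $P(s,r,z)$, is smooth and satisfies the following conditions.*

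- (P1) *The part of $\{\|P\|\le1\}$ over any compact set of parameters $(s,r)$ is compact.*
- (P2) *$P^T\partial_rP>0$ wherever $\|P\|=1$.*
- (P3) *Each map $P(s,r,\cdot)$ is triangular.*
- (P4) *For $r\le0$ we have $P=e^rT(s)z$, with $T(s)$ invertible.*

*Let $Z=\{(s,z):\|P(s,r,z)\|<1\text{ for all }r\}$. Then there is a smooth map $F$ with zero set $Z$ such that $f(s,z)=(s,F(s,z))$ is admissible. Every eigenvalue of $f'$ is zero or has positive real part.*

**Proof.** The proof has three parts.

*Part 1. Definition of $F$.* By (P2) and (P4), each $(s,z)\notin Z$ determines a unique $r=r(s,z)$ with $\|P(s,r,z)\|=1$. By the implicit function theorem, $Z$ is closed and $r(s,z)$ is smooth off $Z$. For fixed $t$, the inequality $\|P(s,t,z)\|<1$ holds near $Z$. Hence $r(s,z)\to+\infty$ on approach to $Z$.

By (P1), (P3) and Lemma 3.2, each $(s,r)$ has a neighborhood over which one matrix $A$ gives $P_zA\succ0$ on $\{\|P\|\le1\}$. This condition is convex in $A$. A partition of unity therefore gives a smooth $A(s,r)$ satisfying it everywhere, with $A=T(s)^{-1}$ for $r\le-1$. The matrices $A(s,r)$ are necessarily invertible.

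Let $\kappa(s,r)\ge1$ be a smooth function, to be chosen in Part 2. Off $Z$, define

$$
F=\varphi AP\ \text{ at }r=r(s,z),\qquad 
\varphi(s,r)=\chi(r)\exp\Big(-\int_0^r\kappa(s,t)\,dt\Big),
$$

where $\chi$ is supplied by Lemma 3.1. Then $F$ extends smoothly, its zero set is $Z$, and $F'=0$ on $Z$.

*Part 2. The eigenvalues.* Since $f'$ is block triangular, it suffices to consider $F_z$ off $Z$. On $\{\|P\|=1\}$ put

$$
p=P,\quad J=P_z,\quad q=p^T\partial_rP>0,\quad g=A^{-1}\partial_r(AP),\quad k=-\partial_r\log\varphi\ge\kappa .
$$

Differentiating $\|P\|^2=1$ gives $r_z=-p^TJ/q$. Consequently

$$
F_z=\varphi\,AEJ,\qquad E=I+\frac{(kp-g)p^T}{q},
$$

so $F_z$ is similar to $\varphi EJA$. For a complex vector $\eta\ne0$,

$$
\eta^*E\eta=\|\eta\|^2+\frac kq|p^T\eta|^2-\frac{(\eta^*g)(p^T\eta)}q .
$$

By the arithmetic–geometric mean inequality, the modulus of the last term is at most $\|g\|/(2\sqrt{kq})$ times the sum of the first two.

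Over a compact set of parameters, (P1) shows that $\|g\|/\sqrt q$ is bounded. It also shows that $|\arg(\xi^*JA\xi)|$, for complex $\xi\neq0$, is bounded by a constant less than $\pi/2$. These bounds do not involve $\kappa$ or $\chi$. We can thus choose $\kappa(s,r)$ so large that $\eta^*E\eta\neq0$ and

$$
|\arg(\eta^*E\eta)|+|\arg(\xi^*JA\xi)|<\pi/2
\qquad\text{for all }\xi,\eta\ne0. \tag{3.1}
$$

Suppose that $EJA\xi=\lambda\xi$ with $\xi\ne0$, and put $\eta=JA\xi\neq0$. Then $\eta^*E\eta=\lambda\,\overline{\xi^*JA\xi}$, so (3.1) gives $\operatorname{Re}\lambda>0$. In particular, Assumption 2.1 holds.

*Part 3. Coercivity.* The first block of $f(s,z)+\mu(s,z)$ is $(1+\mu)s$. It therefore suffices to consider bounded $s$ and large $z$. In that case $r(s,z)<-1$ by (P1), so $F=\varphi e^rz$. Since $\kappa\ge1$, we have $\varphi e^r\ge\chi(0)$. Hence $\|F+\mu z\|\ge\chi(0)\|z\|$ for all $\mu\ge0$, and Assumption 2.2 holds. □

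## 4. Realization of solution sets

Until Theorem 4.1, we fix a set $\Gamma\subset\mathbb R^m\times\mathbb R^n$ whose projection onto $\mathbb R^m$ is a cell-like map. Such a set is closed. Its fibre over $s$ is denoted by $\Gamma_s$.

The next lemma belongs to the approximation theory of cell-like maps [11,12]. We include a proof of the form that we need.

**Lemma 4.1.** *For every open set $W\supset\Gamma$ there is a smooth $\psi:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$ such that $(s,\psi(s,x))\in W$ for all $(s,x)$, and $\psi(s,x)=x$ near $\Gamma$.*

**Proof.** Fix $s_0$ and a bounded open set $\Omega\supset\Gamma_{s_0}$ with $\{s_0\}\times\overline\Omega\subset W$. The inclusion $\Gamma_{s_0}\to\Omega$ is null-homotopic. By Borsuk's homotopy extension theorem, it extends to a continuous map $\mathbb R^n\to\Omega$. Interpolating with the identity close to $\Gamma_{s_0}$ and smoothing, we obtain a smooth $\psi^0:\mathbb R^n\to\Omega$ that is the identity on an open set $V\supset\Gamma_{s_0}$. By properness, $s_0$ has an open neighborhood $O$ such that

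$$
\Gamma_s\subset V\quad\text{and}\quad\{s\}\times\psi^0(\mathbb R^n)\subset W\qquad\text{for }s\in\overline O. \tag{4.1}
$$

Let $X\subset\mathbb R^m$ be a closed, locally finite simplicial complex. We prove the lemma with the inclusion in $W$ required only for $s$ near $X$, by induction on $d=\dim X$. The case $X=\mathbb R^m$ is our claim. If $X$ is empty, take $\psi(s,x)=x$.

Subdivide $X$ so that each $d$-simplex $\sigma$ lies in an open set $O_\sigma$ carrying data $\psi_\sigma,V_\sigma$ as in (4.1). We may take the family $\{O_\sigma\}$ locally finite. Then

$$
W'=W\setminus\bigcup_\sigma\big(\overline{O_\sigma}\times(\mathbb R^n\setminus V_\sigma)\big)
$$

is an open neighborhood of $\Gamma$. The induction hypothesis gives a map $\hat\psi$ for $W'$, valid over an open neighborhood $O'$ of the $(d-1)$-skeleton.

The compact sets $\sigma\setminus O'$ are pairwise disjoint and form a locally finite family. Choose smooth functions $t_\sigma$ with disjoint supports in $O_\sigma$, equal to $1$ near $\sigma\setminus O'$. Put

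$$
\psi=\hat\psi+\sum_\sigma t_\sigma(s)\big(\psi_\sigma(\hat\psi)-\hat\psi\big).
$$

Wherever $(s,\hat\psi)\in W'$, we have $\psi=\hat\psi$. This applies for $s\in O'$ and also near $\Gamma$. For $s$ near $\sigma\setminus O'$ we have $\psi=\psi_\sigma(\hat\psi)$, and (4.1) applies. □

Choose a smooth $R(s)>0$ with $\|x\|<R(s)$ on $\Gamma$, and put $\psi_0(s,x)=x$. For $j\ge1$, let $W_j$ be the open set of points $(s,x)$ such that

$$
\|x\|<R(s),\qquad \operatorname{dist}((s,x),\Gamma)<1/j,
$$

and $\psi_{j-1}(s',x')=x'$ for all $(s',x')$ near $(s,x)$. Let $\psi_j$ be the map given by Lemma 4.1 for $W_j$.

We now construct $P$, suppressing $s$ from the notation. The idea is to pass from a thin tube around the graph of $\psi_{j-1}$ to a thin tube around the graph of $\psi_j$, taken over a different block of variables. This resembles Klee's graph trick [13]. Since $\psi_{j-1}$ is the identity on the range of $\psi_j$, each passage frees one block for the next, so three blocks suffice for infinitely many passages.

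**Construction 4.1.** Let $\epsilon=10^{-3}$ and $z=(x,y_1,y_2)\in\mathbb R^{3n}$. Fix a smooth $\beta:[0,1]\to[0,1]$ with $0\le\beta'\le2$, equal to $0$ near $0$ and to $1$ near $1$.

Stage $j\ge1$ defines $P$ for $4j-4\le r\le4j$. It starts from linear coordinates $(w,v,u)=(u_{j-1},u_j,u_{j+1})$, each equal to $x$ when $y_1=y_2=0$, and from the map

$$
\big(au,\ \ b(v-\psi(u)),\ \ c(w-v)\big),\qquad \psi=\psi_{j-1},\quad a,b,c>0,\quad aR\le\epsilon. \tag{4.2}
$$

The three blocks may occur in any order, which is kept during the stage. All coefficients are smooth functions of $s$. Write $\tilde\psi=\psi_j$.

**Step 0** (for $j=1$ only). Put $u_0=x+y_2$, $u_1=x$, $u_2=x+y_1$, $a=\epsilon/R$ and $b=c=1$. Then (4.2) is an invertible linear map $Tz$. Define $P=e^rTz$ for $r\le0$.

**Step 1.** For $\Lambda\ge2$, put $\tilde a=c/\Lambda$ and $\tilde u=u_{j+2}=v+\Lambda(w-v)$. Choose $\Lambda$ so large that $e^4\tilde aR\le\epsilon$, and that $\tilde a\|v\|\le\epsilon$ whenever $a\|u\|\le1$ and $b\|v-\psi(u)\|\le1$. For $0\le\tau\le1$, set

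$$
Q^1_\tau=\big(au,\ \ b(v-\psi(u)),\ \ c(w-v)+\tau\tilde av\big).
$$

At $\tau=1$ the third block equals $\tilde a\tilde u$.

**Step 2.** Set

$$
Q^2_\tau=\big(a(u-\tau\tilde\psi(\tilde u)),\ \ b(v-\psi(u)),\ \ \tilde a\tilde u\big).
$$

**Step 3.** Choose $M\ge\max\{1,j/a,j/b\}$ so large that

$$
\tilde a\|\tilde u\|\le1\ \text{ and }\ Ma\|u-\tilde\psi(\tilde u)\|\le1
\quad\Longrightarrow\quad (s,u)\in W_j. \tag{4.3}
$$

Set

$$
Q^3_\tau=\big(M^\tau a(u-\tilde\psi(\tilde u)),\ \ M^\tau b(v-\psi(u)),\ \ \tilde a\tilde u\big).
$$

**Step 4.** Set

$$
Q^4_\tau=\big(Ma(u-\tilde\psi(\tilde u)),\ \ Mb(v-(1-\tau)\psi(u)-\tau u),\ \ \tilde a\tilde u\big).
$$

**Step 5.** With $t=r-4j+4$, define $P=e^tQ^i_{\beta(t-i+1)}$ for $t\in[i-1,i]$ and $i=1,\dots,4$. Replace $(u,v,w)$ by $(\tilde u,u,v)$ and $(a,b,c)$ by $e^4(\tilde a,Ma,Mb)$. Go to Step 1 of stage $j+1$.

**Remark 4.1.** The construction is well defined.

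(i) The required lower bounds for $\Lambda$ and $M$ are locally bounded in $s$, so both can be chosen smooth. For (4.3), note that the points $(s,\tilde\psi(s,\tilde u))$, with $s$ in a compact set and $\tilde a\|\tilde u\|\le1$, form a compact subset of the open set $W_j$.

(ii) The map $Q^1_0$ is (4.2), and $Q^i_1=Q^{i+1}_0$ for $i=1,2,3$. Moreover, $e^4Q^4_1$ is the map (4.2) of the next stage, with its blocks permuted. Since $\beta$ is constant near its endpoints, $P$ is smooth.

**Lemma 4.2.** *The map $P$ satisfies (P1)–(P4), and $Z=\{(s,x,0,0):(s,x)\in\Gamma\}$.*

**Proof.** Condition (P4) holds by Step 0. The map $Q^1_\tau$ is triangular in the coordinates $(u,v,w)$, and the other three maps are triangular in $(\tilde u,u,v)$. This gives (P3). Back substitution shows that their inverses depend continuously on all parameters, which gives (P1).

Next we verify (P2), which is clear for $r\le0$. For $r>0$, a point with $\|P\|=1$ has $\|Q^i_\tau\|\le1$, and

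$$
P^T\partial_rP=1+e^t\beta'\,P^T\partial_\tau Q^i_\tau .
$$

- For $i=1$ and $i=2$, the norm of $\partial_\tau Q^i_\tau$ equals $\tilde a\|v\|$ and $a\|\tilde\psi(\tilde u)\|$, respectively. Both are at most $\epsilon$, so $P^T\partial_rP\ge1-2e^4\epsilon>0$.
- For $i=3$, we have $P^T\partial_\tau Q^3_\tau\ge0$ because $M\ge1$.
- For $i=4$, (4.3) gives $\psi(u)=u$, so $\partial_\tau Q^4_\tau=0$.

It remains to identify $Z$. Suppose that $(s,x)\in\Gamma$ and $y_1=y_2=0$. Then all $u_j$ equal $x$, and all $\psi_j$ fix $x$. Each $Q^i_\tau$ has norm at most $(a+\tilde a)R\le2\epsilon$. Hence $\|P\|\le2e^4\epsilon<1$ for all $r$.

Conversely, let $(s,z)\in Z$ and put $d_j=u_j-u_{j-1}$. The inequality $\|P\|<1$ at the end of stage $j$ gives

$$
\|d_{j+1}\|\le1/j,\qquad \|u_{j+1}-\psi_j(u_{j+2})\|\le1/j. \tag{4.4}
$$

By Step 1, $\Lambda d_j=-(d_{j+1}+d_{j+2})$ with $\Lambda\ge2$. Therefore $\max\{\|d_j\|,\|d_{j+1}\|\}$ is nondecreasing in $j$. It tends to zero by (4.4), so every $d_j$ vanishes.

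Thus $y_1=y_2=0$ and $u_j=x$ for all $j$. The second inequality in (4.4) now gives $\operatorname{dist}((s,x),\Gamma)\le2/j$ for all $j$. Hence $(s,x)\in\Gamma$. □

**Theorem 4.1.** *Suppose that $S\subset\mathbb R^m_-\times\mathbb R^n$ and that the projection $S\to\mathbb R^m_-$ is a cell-like map. Then $S\times\{0\}\subset\mathbb R^{m+3n}$ is the solution set of a system (1.1) with $m$ inequalities and a smooth admissible $f$. Every eigenvalue of $f'$ is zero or has positive real part.*

**Proof.** Let $\Gamma=\{(s,x):(\min\{s,0\},x)\in S\}$, with the minimum taken componentwise. Its projection onto $\mathbb R^m$ is a cell-like map. By Lemma 4.2 and Theorem 3.1, there is an admissible $f=(s,F)$ with the stated eigenvalues and $F^{-1}(0)=\Gamma\times\{0\}$. The system $s\le0$, $F=0$ has solution set $S\times\{0\}$. □

**Corollary 4.1.** *A metric space $X$ is homeomorphic to the solution set of an admissible system with $m$ inequalities if and only if it has finite covering dimension and admits a cell-like map onto $\mathbb R^m_-$. If $\dim X=d$, then $m+6d+3$ variables suffice.*

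**Proof.** Necessity is Theorem 2.1. Conversely, let $\pi:X\to\mathbb R^m_-$ be cell-like. Then $X$ is $\sigma$-compact, hence separable. The Menger–Nöbeling theorem gives an embedding $\iota:X\to\mathbb R^{2d+1}$. Apply Theorem 4.1 to $S=(\pi,\iota)(X)$. □

## 5. Solution sets in the plane

In this section, no variables are added. We identify $\mathbb R^2$ with $\mathbb C$ and put $\Delta=\{|w|>1\}\cup\{\infty\}$.

Let $K$ be a continuum with more than one point and with connected complement. Let $\Psi$ map $\Delta$ conformally onto the complement of $K$ in the sphere, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. The outer normal to the curve $\Psi(\rho e^{i\theta})$ has angle

$$
\nu_\rho(\theta)=\theta+\arg\Psi'(\rho e^{i\theta}),
$$

where the argument vanishes at infinity. We call $K$ *close-to-convex* if

$$
\nu_\rho(\theta_2)-\nu_\rho(\theta_1)>-\pi\qquad\text{for all }\rho>1\text{ and }\theta_1<\theta_2. \tag{5.1}
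$$

Single points also count as close-to-convex. Condition (5.1) is the exterior form of Kaplan's condition [14,15]: the normal never turns backwards through half a revolution.

We use the theorem of Fernandes, Gutierrez and Rabanal [16]: *a differentiable map of $\mathbb R^2$ into itself is injective if, for some $\delta>0$, its Jacobian has no eigenvalue in $[0,\delta)$ at any point.*

**Theorem 5.1.** *For a nonempty compact set $K\subset\mathbb R^2$, the following are equivalent.*

(i) *$K$ is the zero set of a $C^1$ map $f:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 2.1.*

(ii) *$K$ is close-to-convex.*

(iii) *$K$ is the zero set of a smooth admissible map of $\mathbb R^2$ whose Jacobian eigenvalues are zero or have positive real part.*

**Proof.** Clearly (iii) implies (i). If $K=\{k\}$, the map $x-k$ satisfies (iii), so we assume that $K$ has more than one point.

*Part 1. We show that (i) implies (ii).* Applying [16] to $-(f+\mu I)$ shows that $f+\mu I$ is injective for every $\mu>0$. By Lemma 2.1, $K$ is the intersection of a decreasing sequence of closed topological discs. Hence $K$ and its complement are connected, and $\Psi$ is defined. Injectivity also gives

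$$
\frac{f(x)}{x-k}\notin(-\infty,0]\qquad(x\notin K,\ k\in K). \tag{5.2}
$$

For $w,v\in\Delta$ and $k\in K$, define

$$
\ell(w,k)=\arg\frac{\Psi(w)-k}{w},\qquad 
L(w,v)=\arg\frac{\Psi(w)-\Psi(v)}{w-v}.
$$

Both quotients are holomorphic and nonzero, and we take the branches that vanish at $w=\infty$. Then $L(w,\infty)=0$ and $L(w,w)=\arg\Psi'(w)$. With $\operatorname{Arg}$ denoting the principal value, (5.2) shows that

$$
b(w)=\ell(w,k)+\operatorname{Arg}\frac{f(\Psi(w))}{\Psi(w)-k}
$$

is a continuous argument of $f(\Psi(w))/w$ for finite $w$. It is independent of $k$ because $K$ is connected. Thus

$$
|\ell(w,k)-b(w)|<\pi\qquad\text{for all }k\in K. \tag{5.3}
$$

We need three facts.

(a) *The functions $b$ and $L$ are bounded.* If $v\to\zeta$ with $|\zeta|=1$ and $\Psi(v)\to k$, then $k\in K$ and

$$
L(w,v)\to\ell(w,k)-\operatorname{Arg}(1-\zeta/w). \tag{5.4}
$$

By (5.3) and the maximum principle in $v$, we have $|L(w,v)-b(w)|\le3\pi/2$. Taking $v=\infty$ gives $|b|\le3\pi/2$. Hence $|L|\le3\pi$.

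(b) *For $\theta_1<\theta_2$, there are sequences $\rho_1,\rho_2\to1$ along which*

$$
\theta_1+b(\rho_1e^{i\theta_1})\le\theta_2+b(\rho_2e^{i\theta_2})+o(1).
$$

Apply Lemma 2.1 to the $\delta$-neighborhood $O$ of $K$, where $0<\delta<1$. Take $\mu$ so small that $\mu|x|\le\varepsilon\sin\delta$ on $O$. The curve $\gamma(t)=(f+\mu I)^{-1}(\varepsilon e^{it})$, $t\in\mathbb R$, lies in $O\setminus K$, and $f(\gamma(t))$ has a continuous argument within $\delta$ of $t$. We can therefore write $\gamma(t)=\Psi(\rho(t)e^{i\theta(t)})$ with $\theta$ continuous and

$$
\big|\theta(t)+b(\rho(t)e^{i\theta(t)})-t\big|\le\delta.
$$

By (a), $\theta(t)\to\pm\infty$ as $t\to\pm\infty$. So there are $t_1<t_2$ with $\theta(t_1)=\theta_1$ and $\theta(t_2)=\theta_2$. Letting $\delta\to0$ proves (b).

(c) *For $0<\tau<\pi$, the bounded harmonic functions*

$$
h_\pm(w)=L(w,we^{\mp i\tau})\pm\frac{\pi-\tau}2
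$$

*have radial limits satisfying $\limsup_{\rho\downarrow1}|h_\pm(\zeta)-b(\rho\zeta)|\le\pi$ for almost every $\zeta$ on the unit circle.*

Put $\zeta'=\zeta e^{\mp i\tau}$. Apply the theorems of Fatou and Riesz to the bounded holomorphic functions $\Psi(w)/w$ and $(\Psi(w)-\Psi(we^{\mp i\tau}))/w$. They show that, for almost every $\zeta$, the radial limits $\Psi(\zeta),\Psi(\zeta')\in K$ exist and are distinct.

For such $\zeta$, the quotient defining $L(\rho\zeta,\rho'\zeta')$ extends continuously and without zeros to $(\rho,\rho')\in[1,2]^2$. Its argument therefore extends continuously as well, and we may let $\rho'\downarrow1$ first. Since $\operatorname{Arg}(1-e^{\mp i\tau})=\pm(\pi-\tau)/2$, (5.4) gives

$$
h_\pm(\zeta)=\lim_{\rho\downarrow1}\ell(\rho\zeta,\Psi(\zeta')).
$$

Now (c) follows from (5.3).

Fix $\sigma>0$. By (b) and (c),

$$
h_+(\zeta)-h_-(\zeta e^{i\sigma})\le2\pi+\sigma
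$$

almost everywhere on the circle. By the Poisson formula, the same inequality holds in $\Delta$. Letting $\tau\downarrow0$, we obtain

$$
\sigma+\arg\Psi'(we^{i\sigma})-\arg\Psi'(w)\ge-\pi .
$$

The left side is harmonic and equals $\sigma$ at infinity, so the inequality is strict. This is (5.1).

*Part 2. We show that (ii) implies (iii).* Following Kaplan's argument [14], we first find a smooth function $\vartheta(\rho,\theta)$ such that

$$
\vartheta(\rho,\theta+2\pi)=\vartheta(\rho,\theta)+2\pi,\qquad 
\partial_\theta\vartheta>0,\qquad |\vartheta-\nu_\rho|<\pi/2. \tag{5.5}
$$

For fixed $\rho$, periodicity and compactness bound the left side of (5.1) below by $-\pi+2\delta$ for some $\delta>0$. The function

$$
\theta\mapsto\max_{\theta'\le\theta}\nu_\rho(\theta')-\pi/2+\delta
$$

is continuous, nondecreasing and within $\pi/2-\delta$ of $\nu_\rho$. Its convolution with a narrow Gaussian satisfies (5.5) for this $\rho$, and hence for nearby $\rho$.

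The conditions (5.5) are convex, so a partition of unity in $\rho$ gives $\vartheta$. For large $\rho$ we take $\vartheta=\theta+\arg(\Psi(w)/w)$, where $w=\rho e^{i\theta}$.

Regard $(\rho,\theta)$ as positively oriented coordinates on $\mathbb C\setminus K$, and put $f=e^{H(\rho)+i\vartheta}$. If $H'>0$, then $\det f'>0$ by (5.5). Moreover,

$$
\operatorname{tr}f'=e^{H}\big(H'\,\|\nabla\rho\|\cos(\vartheta-\nu_\rho)+\operatorname{div}e^{i\vartheta}\big).
$$

Choose a smooth $H$ with $H'\ge1$ so large that the trace is positive everywhere. Then both eigenvalues have positive real part.

Finally, multiply $f$ by the factor $\chi(r)$ of Lemma 3.1, with $r=-\log(\rho-1)$. This does not decrease $H'$, and it gives a smooth map with zero set $K$ and zero Jacobian on $K$. For large $x$, the value $f(x)$ is a positive multiple of $x$, and $|f(x)|\to\infty$. Hence Assumption 2.2 holds. □

## 6. Further discussions and examples

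By Theorem 2.1, an admissible system has a bounded solution set only if it contains no inequalities. Beyond the existence of a cell-like map, however, Corollary 4.1 leaves no topological restriction.

**Example 6.1.** A compact polyhedron is cell-like exactly when it is contractible [17]. Hence it is homeomorphic to the solution set of an admissible system exactly when it is contractible.

The solution set of Example 6.1 in [1] is the annulus $0.999\le\|x\|\le1$. No reformulation that preserves this set up to homeomorphism is admissible, however many variables are added.

**Example 6.2.** Let $K$ be a circular arc longer than a semicircle. The map $\Psi$ extends by reflection across the concave side of the open arc. Along that side, the normal turns backwards through more than $\pi$, so (5.1) fails for $\rho$ near $1$.

Thus $K$ is not the zero set of any planar map satisfying Assumption 2.1. Nevertheless, $K\times\{0\}$ is the zero set of a smooth admissible map on $\mathbb R^6$.

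**Example 6.3.** Every plane continuum with connected complement is cell-like [17]. This includes the pseudo-arc [18], which contains no arc. Hence there is an admissible system of six smooth equations with infinitely many solutions, no two of which are joined by a path of solutions. The connectedness theorem of [4] therefore cannot be strengthened to the existence of even one nonconstant path, although the map is smooth and its Jacobian spectrum lies in the closed right half-plane.

## 7. Some final remarks

For admissible systems, we characterized the solution sets up to homeomorphism, for every number of inequalities. For two equations in the plane, we characterized the nonempty compact solution sets themselves under Assumption 2.1 alone. The first answer is purely topological, while the second is geometric and more restrictive.

We do not know the least number of additional variables that realizes every cell-like subset of $\mathbb R^n$. It is at most $2n$ by Theorem 4.1, and it is positive for $n=2$ by Example 6.2. We also do not know the analogue of (5.1) for $n\ge3$.
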